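# A flat-fee mechanism for payoff-based learning and its application to traffic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the payoff-based learning process of Cominetti, Melo and Sorin when a planner charges a flat fee, the same for every player and every move. Such a fee changes no best reply and no equilibrium of the stage game. We construct a single mechanism, which observes the moves and knows nothing about payoffs, under which the fee tends to zero and the process converges almost surely to a Logit equilibrium. This holds in almost every finite game, at any noise level and from any initial perceptions. In traffic games on arbitrary networks, for almost all individual parameters, vanishing anonymous link tolls select any prescribed equilibrium, stable or not. Added to marginal cost pricing, they lead to the global social optimum.

*Keywords:* Games; Learning; Feedback mechanisms; Equilibrium selection; Congestion games

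## 1. Introduction

Simple learning rules do not lead to equilibrium in every game. Fictitious play cycles in the three-player example of Jordan (1993), and Hart and Mas-Colell (2003) showed that no smooth uncoupled dynamics on mixed strategies makes equilibrium stable in all nearby games. Procedures that do reach equilibrium in almost all games, such as regret testing (Foster and Young, 2006; Germano and Lugosi, 2007), ask each player to conduct a random search designed for the purpose. Higher order rules can stabilize a given equilibrium locally (Shamma and Arslan, 2005; Toonsi and Shamma, 2023), again by changing what the players do.

Cominetti, Melo and Sorin (2010) examined one of the least demanding rules. A player keeps a perception of each move, chooses by the Logit formula, and averages the payoff received into the perception of the move played. In machine learning this is stateless Q-learning with Boltzmann exploration. They proved almost sure convergence to a Logit equilibrium when choices are noisy enough, under a condition that tightens as players are added. Bravo (2016) obtained similar results for a variant, together with examples of non-convergence. Dumett and Cominetti (2018) studied the stability of the rest points in traffic games, and Goll et al. (2025) described oscillations in a closely related model. The 2010 paper closes by asking whether tolls could select among several equilibria, and whether a feedback mechanism could bring the players to one that a planner prefers.

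Existing work on steering learners relies on instruments that distinguish between moves. This is the case for the congestion prices of Sandholm (2002, 2007) and Maheshwari et al. (2021), and for the payments with which Zhang et al. (2024) steer no-regret learners. Carissimo et al. (2025) influence Q-learners through recommendations. With finitely many drivers, fixed anonymous tolls cannot in general make every equilibrium optimal (Caragiannis et al., 2010).

We show that for payoff-based learners an instrument with no strategic content is enough. Before each stage the planner sets one number, which is subtracted from the payoff of every player whatever she does. There is a rule for setting this number from the past moves alone such that, in almost every game, the fee vanishes and play converges almost surely to a Logit equilibrium (Theorem 8). There is no restriction on the noise or on the number of players, and the players keep their original rule. We then answer the selection question. On any network, for almost all individual parameters, vanishing anonymous tolls lead to any prescribed equilibrium (Theorem 10). With marginal cost prices they lead to the global optimum (Corollary 11).

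The fee works because it enters a perception only when the corresponding move is played, so that an increase is first attributed to the most frequent moves. We find that a steadily rising fee has the same rest points as the logarithmic perturbation used by Harsanyi (1973) to prove that the number of equilibria is odd. These rest points form a path from nearly uniform play to an equilibrium, like the principal branch of McKelvey and Palfrey (1995). The path may turn back and its points may be unstable, but the planner can lead the players along it.

Three ideas are borrowed from control theory. Slow motion along a path of steady states is the quasi-static deformation method (see Coron and Trélat, 2004), which we extend across points where controllability fails. Searching a countable family of controllers goes back to Mårtensson (1985) and Fu and Barmish (1986). Using unequal parameters to address many systems with one signal is the principle of ensemble control (Li and Khaneja, 2006).

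Section 2 treats general games. It describes the rest points under a rising fee, shows that an equilibrium can be reached from every state, and constructs the mechanism. Section 3 turns to traffic games, where we show that anonymous tolls can imitate personal ones and deduce the selection results.

These are possibility results. We do not bound the length of the transient or the size of the charges made during it. Charges may be negative, and the planner is assumed to know the averaging factors that the players share.

## 2. Payoff-based learning with a planner

### 2.1. The model

Each player $i\in\{1,\dots,N\}$ has a finite set $S^i$ of $d_i\ge2$ moves and a payoff function $G^i$ with $|G^i|\le K$. Put $d=\sum_i d_i$ and $\Omega=\prod_i\mathbb R^{S^i}=\mathbb R^d$. Let $\Delta\subset\Omega$ be the set of mixed profiles and $\mathbf 1$ the vector of ones. For $\pi\in\Delta$ write $F^{is}(\pi)=G^i(s,\pi^{-i})$. A vector of perceptions $x\in\Omega$ determines the mixed profile $\Sigma(x)$ with coordinates

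$$\sigma^{is}(x)=\frac{\exp(\beta_i x^{is})}{\sum_{a\in S^i}\exp(\beta_i x^{ia})},\qquad \beta_i>0. \tag{1}$$

The planner has a linear space of *tolls* $\mathcal T\subset\Omega$ containing $\mathbf 1$. At stage $n$ he chooses $\tau_n\in\mathcal T$. The players then draw their moves $s^i_n$ independently according to $\pi_n=\Sigma(x_n)$. If $I_n^{is}$ is the indicator of $s_n^i=s$, the *learning process* is

$$x_{n+1}^{is}=x_n^{is}+\gamma_n I_n^{is}\big[G^i(s_n)-\tau_n^{is}-x_n^{is}\big], \tag{2}$$

where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. For $\tau_n\equiv0$ this is the process of Cominetti et al. (2010).

A *mechanism* is a rule, possibly randomized, that determines $\tau_n$ from the moves played before stage $n$. It sees neither payoffs nor perceptions. It is a *flat-fee mechanism* if $\tau_n=\phi_n\mathbf 1$ with $\phi_n\in\mathbb R$.

Set $C(x)=F(\Sigma(x))$, $D(x)=\operatorname{diag}\Sigma(x)$ and

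$$f(x)=D(x)[C(x)-x].$$

Averaging (2) over the moves gives the *controlled dynamics*

$$\dot x=f(x)-D(x)\tau(t). \tag{3}$$

Controls are always bounded measurable functions on a finite interval. The set of *rest points* is $\mathcal E=\{x:x=C(x)\}$. The map $\Sigma$ is a bijection from $\mathcal E$ onto the *Logit equilibria*, that is, the solutions of $\pi=\Sigma(F(\pi))$. A point is *accessible* if (3) can be driven from every initial state into every neighborhood of it.

**Proposition 1.** *Let $\tau(t)=\phi(t)\mathbf 1$. Then (3) reads $\dot x=f(x+\phi\mathbf 1)$. If $\phi$ is Lipschitz with derivative $v$, then $y=x+\phi\mathbf 1$ satisfies $\Sigma(y)=\Sigma(x)$ and*

$$\dot y=f(y)+v\mathbf 1. \tag{4}$$

**Proof.** The maps $\Sigma$, $C$ and $D$ are invariant under translation along $\mathbf 1$. Hence $f(x+\phi\mathbf 1)=f(x)-\phi D(x)\mathbf 1$. □

The factor $D(x)$ is essential. If updates are divided by the probability of the move, as in Leslie and Collins (2005), the averaged dynamics is $\dot x=C(x)-\phi\mathbf 1-x$, and the fee has no effect on $\Sigma(x)$.

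Let $J=\Sigma'(x)$. This matrix is block diagonal with blocks $\beta_i(\operatorname{diag}\pi^i-\pi^i\pi^{i\top})$, where $\pi=\Sigma(x)$. We have

$$f'(x)=D\,[F'(\pi)J-I]+\operatorname{diag}(C(x)-x)\,J,\qquad f'(x)\mathbf 1=-\pi. \tag{5}$$

A pair $(A,b)$ formed by a $d\times d$ matrix and a vector is *controllable* if $\det[b,Ab,\dots,A^{d-1}b]\ne0$. Equivalently, $\int_0^1e^{tA}bb^\top e^{tA^\top}dt$ is invertible. A matrix is *stable* if its eigenvalues have negative real parts. We use three classical facts (Sontag, 1998; Coron, 2007).

* **(F1)** If $g$ is smooth, $g(\bar z,\bar v)=0$, and $(\partial_zg,\partial_vg)$ is controllable at $(\bar z,\bar v)$, then any two points in some neighborhood of $\bar z$ are joined by a trajectory of $\dot z=g(z,v(t))$.
* **(F2)** If $(A,b)$ is controllable, then $A+bh^\top$ is stable for some $h$.
* **(F3)** Consider $\dot z=Az+b\phi$ with output $e=Hz$. Suppose that $A+bh^\top$ is stable, and that $\ker H$ contains no complex eigenvector of $A$ whose eigenvalue has nonnegative real part. Then there are matrices $B,L$ such that the feedback $\phi=\langle h,\xi\rangle$, $\dot\xi=B\xi+Le$, with $\dim\xi=\dim z$, gives a stable system in $(z,\xi)$.

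### 2.2. Rest points and logarithmic games

The steady states under a fee that rises at a constant speed form the set

$$\mathcal C=\{(y,v)\in\Omega\times\mathbb R:\ f(y)+v\mathbf 1=0\}.$$

Its equations can be written as

$$y^{is}=C^{is}(y)+\frac{v}{\sigma^{is}(y)}. \tag{6}$$

**Proposition 2.** *For $v\ge0$, the profiles $\Sigma(y)$ with $(y,v)\in\mathcal C$ are the interior Nash equilibria of the game with payoffs*

$$\langle\pi^i,F^i(\pi)\rangle-\frac1{\beta_i}\sum_s\pi^{is}\ln\pi^{is}+v\sum_s\ln\pi^{is}.$$

**Proof.** This payoff is concave in $\pi^i$. The first order conditions say that $F^{is}(\pi)+v/\pi^{is}-\beta_i^{-1}\ln\pi^{is}$ does not depend on $s$. This means that $\pi=\Sigma(y)$ for $y^{is}=F^{is}(\pi)+v/\pi^{is}$. □

We call $(G,\beta)$ *regular* if

* **(R1)** the matrix $[f'(y),\mathbf 1]$ has rank $d$ at every $(y,v)\in\mathcal C$;
* **(R2)** the pair $(f'(x),\Sigma(x))$ is controllable at every $x\in\mathcal E$.

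By (5), condition (R2) says that $f'(x)$ is invertible and $(f'(x),\mathbf 1)$ is controllable. In particular the compact set $\mathcal E$ is then finite. For $\alpha\in\Omega$, let $G+\alpha$ be the game in which player $i$ receives an additional $\alpha^{is}$ when she plays $s$.

**Proposition 3.** *(a) For every game $G$, the pair $(G+\alpha,\beta)$ is regular for Lebesgue almost every $(\alpha,\beta)$.*

*(b) For every $\beta$, the pair $(G,\beta)$ is regular for almost every $G$.*

**Proof.** Let $P(\pi,G,\beta)=\det[\pi,A\pi,\dots,A^{d-1}\pi]$, where $A=D[F'(\pi)J-I]$ and $D,J$ are expressed in terms of $\pi$. This is a polynomial. On $\Delta$ it is unchanged when $G$ is replaced by $G+\alpha$.

Fix $\pi^0\in\Delta$ with $d$ distinct positive coordinates. If $\beta=0$ or $G=0$, then $A=-D$ and $P(\pi^0,G,\beta)$ is a nonzero multiple of a Vandermonde determinant. So $P(\pi^0,G,\beta)\neq0$ for every $G$ and almost every $\beta$, and also for every $\beta$ and almost every $G$.

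Take such a pair and define

$$\Theta^{is}(y,v)=y^{is}-C^{is}(y)-v/\sigma^{is}(y).$$

For the game $G+\alpha$, the right side of (4) is $D(y)[\alpha-\Theta(y,v)]$. Hence (R1) holds when $\alpha$ is a regular value of $\Theta$, which by Sard's theorem is true for almost every $\alpha$.

The analytic function $y\mapsto P(\Sigma(y),G,\beta)$ is not identically zero, so its zero set $Z$ is null. Condition (R2) fails for $G+\alpha$ only if $\alpha\in\Theta(Z,0)$. This set is null because $\Theta(\cdot,0)$ is a smooth map from $\mathbb R^d$ to itself.

The non-regular pairs form a σ-compact set, hence a measurable one, and Fubini's theorem gives (a). It also shows that, for fixed $\beta$ and some $\alpha$, the pair $(G+\alpha,\beta)$ is regular for almost every $G$. Translating by $\alpha$ gives (b). □

Regularity does not imply stability. In Jordan's game each of three players shows one side of a coin and receives $\pm1$. Player 1 wants to match player 2, player 2 to match player 3, and player 3 to differ from player 1. The only rest point is $x=0$. It is nondegenerate, and for a common $\beta$ the eigenvalues of $f'(0)$ include $\frac12(\beta e^{\pm\mathrm i\pi/3}-1)$. Thus, for $\beta>2$, every nearby game has a unique rest point and it is unstable. Almost all of these games are regular.

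### 2.3. Reaching a rest point

We first show that a rapidly rising fee erases the initial perceptions.

**Lemma 4.** *There is $v_*>0$ such that, for each constant $v\ge v_*$, equation (4) has a unique rest point. It attracts every trajectory, and $f'$ is invertible there.*

**Proof.** Let $v\ge2K+2$. Constants in this proof depend only on $(G,\beta)$. If $y^{is}\le v/2$ then $\dot y^{is}\ge v/2-K\ge1$, so eventually all coordinates are at least $v/2$.

Let $o_i=\max_sy^{is}-\min_sy^{is}$, and let $\pi^+$ and $\pi^-$ be the largest and smallest probabilities of player $i$. For almost every later time,

$$\dot o_i\le2K-(\pi^+-\pi^-)\frac v2\le2K-\frac v{2d_i}\big(1-e^{-\beta_io_i}\big).$$

For large $v$ it follows that eventually $o_i\le M/v$. The mean $m_i$ of the coordinates of $y^i$ then satisfies

$$d_i\dot m_i=\langle\pi^i,C^i(y)-y^i\rangle+d_iv=d_iv-m_i+O(1).$$

After enlarging $M$, every trajectory therefore stays eventually in the compact convex set

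$$Q_v=\{y:\ o_i\le M/v,\ |m_i-d_iv|\le M\text{ for all }i\}.$$

Let $\Pi$ be the orthogonal projection that subtracts from each block $y^i$ its mean, so that $J=J\Pi$. On $Q_v$ the $i$th blocks of $D$ and $J$ are $I/d_i+O(1/v)$ and $(\beta_i/d_i)\Pi+O(1/v)$. By (5), for $y\in Q_v$ and $v$ large,

$$\langle u,f'(y)u\rangle\le-\frac{|u|^2}{2d}-v\min_i\beta_i\,|\Pi u|^2+M'|u|\,|\Pi u|\le-\frac{|u|^2}{4d}\qquad(u\in\Omega).$$

Hence $|\dot y|$ decays exponentially along every trajectory, and so does the distance between any two trajectories. All three assertions follow. □

The next step is to travel along $\mathcal C$. With a single control, the linearization may fail to be controllable at some points of the path, and (F1) does not apply there. We cross these points by following an approximate trajectory whose error is too small for the loss of control to matter.

**Lemma 5.** *Let $g:\mathbb R^d\times\mathbb R\to\mathbb R^d$ be analytic. Let $(z_0(\theta),v_0(\theta))$ be an analytic curve of zeros of $g$, defined near $[0,1]$, and let $A(\theta),b(\theta)$ be the partial derivatives of $g$ along it. Suppose that $[A,b]$ has rank $d$ on $[0,1]$, and that $(A,b)$ is controllable at $\theta=0$ and $\theta=1$. Then $\dot z=g(z,v(t))$ can be driven to $z_0(1)$ from every point in some neighborhood of $z_0(0)$.*

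**Proof.** The analytic function $W(\theta)=\det\int_0^1e^{tA}bb^\top e^{tA^\top}dt$ is not identically zero. So there is an integer $p$ such that

$$\min_{\theta\in[0,1]}\ \max_{0\le j\le p}|W^{(j)}(\theta)|>0. \tag{7}$$

*An approximate trajectory.* We construct $Z=\sum_{j=0}^{2p}\eta^jz_j(\theta)$ and $V=\sum_{j=0}^{2p}\eta^jv_j(\theta)$ with

$$g(Z,V)-\eta\,\partial_\theta Z=O(\eta^{2p+1}) \tag{8}$$

uniformly on $[0,1]$. For $j\ge1$, the coefficient of $\eta^j$ on the left is $Az_j+bv_j$ plus an analytic function of $\theta$ determined by the earlier terms. The rank assumption gives $[A,b]$ an analytic right inverse, so these coefficients can be cancelled one after another.

Let $1/\eta$ be a large integer. Take as reference the path $Z(\eta t,\eta)$ and the control $V(\eta t,\eta)$, for $0\le t\le1/\eta$.

*Good intervals.* Linearize $g$ along the reference on $[l,l+1]$, where $l$ is an integer. Let $\Phi(t)$ be the transition matrix from time $t$ to time $l+1$, let $\tilde b(t)$ be the value of $\partial_vg$, and put

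$$\Lambda_l=\int_l^{l+1}\Phi(t)\tilde b(t)\tilde b(t)^\top\Phi(t)^\top dt.$$

Then $\det\Lambda_l=\widetilde W(l\eta,\eta)$ for a smooth function $\widetilde W$ with $\widetilde W(\cdot,0)=W$. The $j$th forward difference of $l\mapsto\det\Lambda_l$ is therefore $\eta^j[W^{(j)}(l\eta)+O(\eta)]$.

By (7) there is $\kappa>0$ such that, for small $\eta$, any $p+1$ consecutive intervals include one with $\det\Lambda_l\ge\kappa\eta^p$. Call such an interval *good*. Since $\Lambda_l$ is bounded, $\|\Lambda_l^{-1}\|=O(\eta^{-p})$ on good intervals.

*Correction.* Start at $Z(0,\eta)$, and let $e_l$ be the difference between the true state and the reference at time $l$. On a good interval add to the reference control the term

$$-\tilde b(t)^\top\Phi(t)^\top\Lambda_l^{-1}\Phi(l)e_l.$$

It has size $O(\eta^{-p}|e_l|)$, and it cancels $e_l$ in the linearized system. On the other intervals add nothing. As long as $|e_l|\le\eta^{2p+1/2}$, formula (8) and Gronwall's inequality give

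$$|e_{l+1}|\le\begin{cases}M(\eta^{2p+1}+\eta^{-2p}|e_l|^2)&\text{on good intervals,}\\ M(\eta^{2p+1}+|e_l|)&\text{otherwise,}\end{cases}$$

with $M\ge1$ independent of $l$ and $\eta$. For small $\eta$, induction shows that the error is at most $2M\eta^{2p+1}$ after each good interval, and at most $(2M)^{p+1}\eta^{2p+1}$ at all integer times.

We have obtained a true trajectory from $z_0(0)+O(\eta)$ to $z_0(1)+O(\eta)$. Applying (F1) at both ends completes the proof. □

**Theorem 6.** *If $(G,\beta)$ is regular, some rest point $\bar x\in\mathcal E$ is accessible with a flat fee.*

**Proof.** Fix $v_1>v_*$ and let $\mathcal C_1=\mathcal C\cap\{0\le v\le v_1\}$. On this set (6) gives $y^{is}\ge-K$. The largest coordinate of $y^i$ has probability at least $1/d_i$, so it is at most $K+d_iv_1$. Thus $\mathcal C_1$ is compact.

By (R1), $\mathcal C$ is an analytic one-dimensional manifold. It crosses $v=0$ and $v=v_1$ transversally, since $f'$ is invertible there. So $\mathcal C_1$ is a finite union of circles and arcs. By Lemma 4 it has exactly one boundary point with $v=v_1$. The arc that starts there must end at a point $(\bar x,0)$ with $\bar x\in\mathcal E$.

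Parametrize this arc by length. The controllability determinant of $(f'(y),\mathbf 1)$ is analytic along it, and is nonzero at $\bar x$ by (R2). It therefore has finitely many zeros. After decreasing $v_1$ slightly, we may suppose that it is nonzero at both ends.

Start from any $x$, with $\phi=0$, and raise the fee at speed $v_1$. By Lemma 4, $y$ approaches the first end of the arc. Lemma 5, applied to (4), then brings $y$ to $\bar x$. At that moment the fee has some value $\phi_1$, and $x=\bar x-\phi_1\mathbf 1$.

It remains to remove the fee. The points $(\bar x-\phi\mathbf 1,\phi)$ form a line of zeros of $g(x,\phi)=f(x+\phi\mathbf 1)$. Along it the linearization is $(f'(\bar x),-\Sigma(\bar x))$, which is controllable by (R2). A second application of Lemma 5 brings $x$ to $\bar x$. □

**Remark.** A flat fee cannot in general reach every rest point. Let two players receive 2 if both play $a$, 1 if both play $b$, and 0 otherwise. Suppose that $x^{ia}=x^{ib}$ and that the opponent has $x^{ja}\ge x^{jb}$. The fee then cancels from

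$$\dot x^{ia}-\dot x^{ib}=\tfrac12(3\pi^{ja}-1)\ge\tfrac14.$$

So the region where both players rank $a$ first cannot be left, and the equilibrium near $(b,b)$ that exists at low noise is not accessible. The same holds for all nearby games.

### 2.4. Almost sure convergence

We now return to the process (2). Fix a nonempty relatively open set $O\subset\Delta$ of outcomes acceptable to the planner. A *plan* consists of:

* a step function $\tau:[0,T]\to\mathcal T$ with rational length, breakpoints and coordinates, in a fixed basis of $\mathcal T$;
* a rational point $q\in\Delta$ and rationals $r,a\in(0,1)$, such that $O$ contains every point of $\Delta$ at distance at most $r$ from $q$;
* rational matrices $B,L,h$ of sizes $2d\times2d$, $2d\times d$ and $2d\times1$.

There are countably many plans. Fix a distribution that gives each of them positive probability, and put $\Gamma_n=\sum_{m\ge n}\gamma_m^2$. The mechanism $\mathcal M(\mathcal T,O)$ runs trials $k=1,2,\dots$, each with three phases.

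1. *Rest.* Let $R$ be $k$ plus the largest $\|\tau_n\|_\infty$ charged so far. Charge nothing until the sum of the $\gamma_n$ over this phase exceeds $d\,e^{2kR}\ln(2dR)$.

2. *Steering.* Draw a plan. If this phase starts at stage $n_0$, charge $\tau(\gamma_{n_0}+\dots+\gamma_{n-1})$ at stage $n$, as long as the argument is less than $T$.

3. *Holding.* If this phase starts at stage $n_1$, set $(q_{n_1},\xi_{n_1},r_{n_1})=(q,0,r)$. Charge the flat fee $\phi_n=\langle h,\xi_n\rangle$ and update

$$\begin{aligned}q_{n+1}&=q_n+\gamma_n(I_n-q_n),\\ \xi_{n+1}&=\xi_n+\gamma_n[B\xi_n+L(I_n-q_n)],\\ r_{n+1}^2&=\max\{(1-a\gamma_n)r_n^2,\ \sqrt{\Gamma_n}\}.\end{aligned} \tag{9}$$

The trial *fails*, and the next one begins, as soon as $|\xi_n|>r_n$ or $|q_n-q_m|>r_m$ for some $m$ with $n_1\le m\le n$. Note that $r_n\to0$ if the phase lasts forever.

The vector $q_n$ is a running frequency of play. The fee reacts only to departures from it, so the planner never needs the exact location of an equilibrium. The mechanism does not depend on $G$, $\beta$ or $x_0$.

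**Proposition 7.** *Suppose that some $\bar x\in\mathcal E$ is accessible with tolls in $\mathcal T$, that $\bar\pi=\Sigma(\bar x)\in O$, and that $(f'(\bar x),\bar\pi)$ is controllable. Then under $\mathcal M(\mathcal T,O)$, for every $x_0$, almost surely $\tau_n\to0$ and $x_n$ converges to a point $x^*\in\mathcal E$ with $\Sigma(x^*)\in O$.*

**Proof.** *A trial that never fails gives convergence.* In such a trial $\xi_n\to0$, so the fee vanishes. Also $q_n$ is a Cauchy sequence, and its limit $\pi^*$ is within $r$ of $q$, hence in $O$.

During a holding phase, fees and perceptions are bounded by constants determined at its start. Since $\sum\gamma_n^2<\infty$, the martingale parts of (2) and (9) converge almost surely. It follows that $\sum\gamma_n(\pi_n-q_n)$ converges. Consecutive values of $\pi_n-q_n$ differ by $O(\gamma_n)$, so this forces $\pi_n-q_n\to0$. Thus $\pi_n\to\pi^*$.

Each perception now satisfies

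$$x^{is}_{n+1}-x^{is}_n=\gamma_n\pi_n^{is}\big[F^{is}(\pi^*)-x_n^{is}+o(1)\big]+\varepsilon_n,$$

where $\sum\varepsilon_n$ converges and $\pi_n^{is}$ is bounded away from zero. Hence $x_n\to x^*=F(\pi^*)$. Since $\Sigma(x^*)=\pi^*$, we have $x^*\in\mathcal E$.

It now suffices to show that, for all large $k$, trial $k$ lasts forever with conditional probability bounded away from zero.

*A stabilizing feedback.* Put $A=f'(\bar x)$. The averaged dynamics of $(x,q)$, linearized at $(\bar x,\bar\pi)$, is

$$\dot{\tilde x}=A\tilde x-\phi\bar\pi,\qquad\dot{\tilde q}=e,\qquad e=J\tilde x-\tilde q.$$

By (F2) it can be stabilized by a feedback on $\tilde x$ alone. To apply (F3), consider a solution $(\tilde x,\tilde q)$ of the eigenvalue equation with $\operatorname{Re}\lambda\ge0$ and $e=0$. Then $\lambda\tilde q=0$.

* If $\lambda=0$, then $A\tilde x=0$. The matrix $A$ is invertible, so $\tilde x=0$ and $\tilde q=0$.
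* If $\lambda\ne0$, then $J\tilde x=\tilde q=0$. By (5) we get $\lambda\tilde x=-D\tilde x$, and again $\tilde x=0$.

Thus (F3) provides $B,L,h$ for which $\bar z=(\bar x,\bar\pi,0)$ is a linearly stable rest point of the averaged dynamics of $z_n=(x_n,q_n,\xi_n)$. Stability is an open condition, so we may take these matrices rational.

Choose a quadratic Lyapunov function and scale it so that $V(z)\ge|z-\bar z|^2$ and $\dot V\le-aV$ on $\{V\le1\}$, with $a\in(0,1)$ rational. During the holding phase, whenever $V(z_n)\le1$,

$$\mathbb E[V(z_{n+1})\mid\mathcal F_n]\le(1-a\gamma_n)V(z_n)+M\gamma_n^2, \tag{10}$$

where $\mathcal F_n$ is the history before the moves of stage $n$.

Choose a rational $r\in(0,1)$ such that $O$ contains the points of $\Delta$ within $2r$ of $\bar\pi$. Then choose a rational $q\in\Delta$ so close to $\bar\pi$ that the open set

$$\mathcal U=\{x:\ V(x,q,0)<r^2/16\}$$

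contains $\bar x$. These data are admissible in a plan.

*Holding.* Suppose that the phase starts with these data and with $x_{n_1}\in\mathcal U$. Since $n_1\ge k$, for large $k$ we have $\sqrt{\Gamma_{n_1}}\le\min\{r^2,1/(32M)\}$. In particular $r_n$ is nonincreasing.

Let $\nu$ be the first stage with $V(z_n)>r_n^2/4$. We have

$$\gamma_n^2/r_{n+1}^2\le\gamma_n^2/\sqrt{\Gamma_n}\le2\big(\sqrt{\Gamma_n}-\sqrt{\Gamma_{n+1}}\big).$$

By (9) and (10), the process $V(z_n)/r_n^2+2M\sqrt{\Gamma_n}$, stopped at $\nu$, is therefore a nonnegative supermartingale. It starts below $1/8$, so $\nu=\infty$ with probability at least $1/2$. On that event $|z_n-\bar z|\le r_n/2$ for all $n\ge n_1$, and the trial never fails.

*Rest.* Let $k\ge\max\{K,\|x_0\|_\infty,\beta_1,\dots,\beta_N\}$. Perceptions are convex combinations of initial values and net payoffs, so $\|x_n\|_\infty\le R$ throughout this phase. Each move thus has probability at least $e^{-2kR}/d$.

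When move $s$ is played, the distance from $x_n^{is}$ to $[-K,K]$ is multiplied by at most $1-\gamma_n$. The sum of these distances starts below $dR$, so at the end of the phase its expectation is at most $1/2$. With probability at least $1/2$, steering therefore starts in $\mathcal K=[-K-1,K+1]^d$.

*Steering.* By accessibility, each point of $\mathcal K$ is driven into $\mathcal U$ by some control. By approximation in $L^1$ we may take it to be a rational step function. Continuity and compactness give $\epsilon>0$ and finitely many such functions with the following property: for each point of $\mathcal K$, one of them drives it to the center of an $\epsilon$-ball contained in $\mathcal U$.

The corresponding plan, with the holding data chosen above, is drawn with probability at least a fixed $p_0>0$. During its steering phase, (2) is an Euler scheme for (3) on $[0,T]$, plus a martingale of variance $O(\Gamma_{n_0})$. The inequalities of Doob and Gronwall show that, for large $k$, it ends in $\mathcal U$ with probability at least $1/2$.

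Every sufficiently late trial thus lasts forever with conditional probability at least $p_0/8$. Almost surely one of them does. □

**Theorem 8.** *Given the sets of moves and the sequence $(\gamma_n)$, there is a single flat-fee mechanism with the following property. For every regular $(G,\beta)$ and all initial perceptions, almost surely the fee tends to zero, $x_n$ converges to a rest point, and $\pi_n$ converges to a Logit equilibrium of $G$.*

*In particular, this holds for every $\beta$ and almost every game. For every game $G$, it holds in $G+\alpha$ for almost every $(\alpha,\beta)$.*

**Proof.** Take $\mathcal M(\mathbb R\mathbf 1,\Delta)$, and combine Theorem 6 with Propositions 7 and 3. □

## 3. An application to traffic games

Consider an arbitrary finite network. Driver $i$ chooses from a set $S^i$ of at least two routes, which we identify with distinct sets of links. Origins and destinations may differ between drivers. Link $e$ has travel time $c^e_u$ when $u$ drivers use it. If $U^e(s)$ is its load under the profile $s$, the payoffs are

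$$G^i(s)=\alpha^{is^i}-\sum_{e\in s^i}c^e_{U^e(s)}, \tag{11}$$

where $\alpha^{is}$ is the driver's own valuation of route $s$. The travel times are arbitrary. The traffic game of Cominetti et al. (2010) is the case of parallel links.

The planner may charge a flat fee $\phi$ and an anonymous toll $p_e$ on each link. Thus $\mathcal T$ consists of the vectors

$$\tau^{is}=\phi+\sum_{e\in s}p_e. \tag{12}$$

Let $\mathcal T^i$ be the projection of $\mathcal T$ on $\mathbb R^{S^i}$. The much larger space $\mathcal T^*=\prod_i\mathcal T^i$ describes *personal* tolls. We need two properties.

* **(T1)** For each $s\in S^i$, some toll makes $s$ strictly cheaper than every other route of $i$. Indeed, put $p_e=-1$ on $s$ and $p_e=1$ elsewhere.
* **(T2)** $F(\pi)-F(\pi')\in\mathcal T^*$ for all $\pi,\pi'\in\Delta$. Indeed, the time that driver $i$ expects on link $e$, if she uses it, does not depend on the rest of her route.

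### 3.1. Anonymous tolls and personal tolls

Applying the toll $\tau/\epsilon$ for a time $\epsilon t$ produces, as $\epsilon\to0$, the time-$t$ flow of the bounded vector field

$$X_\tau(x)=-D(x)\tau.$$

Introduce the variables $w^{is}=e^{-\beta_ix^{is}}$ and $\lambda_i=(\sum_s1/w^{is})^{-1}$. Then $\pi^{is}=\lambda_i/w^{is}$, and this flow becomes

$$\dot w^i=\beta_i\lambda_i\,\tau^i. \tag{13}$$

So the state remains in its *leaf*, the set of positive vectors in $w+\mathcal T^*$. The same would be true with personal tolls. The next result shows that anonymity imposes no further restriction.

We use the orbit theorem of Sussmann (1973). Given a family of complete smooth vector fields, each orbit of the group generated by their flows is a connected immersed submanifold. Its tangent spaces are spanned by the images of the fields under the elements of that group.

**Proposition 9.** *Suppose that $\beta_i/\beta_j$ is irrational for all $i\ne j$. Then the orbits of the family $\{X_\tau:\tau\in\mathcal T\}$ are exactly the leaves.*

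**Proof.** Write $w^{is}=\omega^{is}+\mu_i$, where $\omega^i=\Pi w^i$, and put $\ell_i=\sum_s\ln w^{is}$. For fixed $\omega^i$, the number $\ell_i$ increases from $-\infty$ to $+\infty$ with $\mu_i$. Hence $(\omega,\ell)$ is a global system of coordinates. In it, each leaf is an affine space with direction $\prod_i(\Pi\mathcal T^i\times\mathbb R)$, and (13) reads

$$\dot\omega^i=\beta_i\lambda_i\,\Pi\tau^i,\qquad\dot\ell_i=\beta_i\langle\pi^i,\tau^i\rangle. \tag{14}$$

The flow of $X_{\mathbf 1}$ is the translation $\ell\mapsto\ell+t\beta$. So the tangent space to an orbit at $(\omega,\ell)$ contains the vector (14) evaluated at $(\omega,\ell+t\beta)$, for every $t\in\mathbb R$ and $\tau\in\mathcal T$.

Let $(\zeta^i,a_i)_i$, with $\zeta^i\in\Pi\mathcal T^i$, be orthogonal to this tangent space. For fixed $\tau$ we obtain $\sum_i\psi_i(t)=0$ for all $t$, where

$$\psi_i(t)=\beta_i\big[\lambda_i(t)\langle\zeta^i,\tau^i\rangle+a_i\langle\pi^i(t),\tau^i\rangle\big].$$

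*Each $\psi_i$ is constant.* The function $\psi_i$ is rational in $\mu_i(t)$, and for large $t$

$$e^{-(\ell_i+\beta_it)/d_i}=\frac1{\mu_i}\prod_s\Big(1+\frac{\omega^{is}}{\mu_i}\Big)^{-1/d_i}.$$

By the inverse function theorem, $1/\mu_i$ is an analytic function of the left side near zero. Thus, for large $t$, $\psi_i$ is a convergent Laurent series in $e^{-\beta_it/d_i}$ with finitely many negative powers.

The exponents $k\beta_i/d_i$ that occur form a discrete set bounded below. By the irrationality assumption, no nonzero exponent belongs to two drivers. If some $\psi_i$ had a nonconstant term, the one with the least exponent could not cancel in $\sum_i\psi_i$. So each $\psi_i$ is constant for large $t$, and by analyticity for all $t$.

*The vectors $\zeta^i$ vanish.* As $t\to+\infty$ we have $\lambda_i(t)\to\infty$, while $\pi^i(t)$ tends to the uniform distribution. Hence $\langle\zeta^i,\tau^i\rangle=0$ for every $\tau$, and $\zeta^i=0$.

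It follows that the projection of the orbit on the variables $\omega$ is a submersion into $\prod_i(\omega^i+\Pi\mathcal T^i)$. Its image is therefore open in that space. By (T1), the orbit contains a point at which each $\omega^i$ has distinct coordinates.

*At that point the numbers $a_i$ vanish.* As $t\to-\infty$, $\pi^i(t)$ concentrates on the route $s$ with the least $\omega^{is}$. If $a_i\ne0$, comparing the two limits of the constant $\psi_i$ shows that $\tau^{is}$ equals the mean of $\tau^i$, for every $\tau\in\mathcal T$. This contradicts (T1).

Every orbit thus has the dimension of its leaf, and is open in it. Leaves are connected, so each leaf is a single orbit. □

Some heterogeneity is needed here. If two drivers have the same routes and the same $\beta_i$, every field $X_\tau$ preserves the set where their perceptions agree.

### 3.2. Selection of an equilibrium

**Theorem 10.** *Fix any network, route sets and travel times. For almost every $(\alpha,\beta)$ the following holds. If $O\subset\Delta$ is relatively open and contains a Logit equilibrium, then under $\mathcal M(\mathcal T,O)$, from any initial perceptions, almost surely the tolls tend to zero and $\pi_n$ converges to a Logit equilibrium in $O$.*

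*In particular, each Logit equilibrium, stable or not, is the almost sure limit under a suitable mechanism. Link tolls are charged only for finitely many stages.*

**Proof.** By Proposition 3 we may assume that the game is regular and that the ratios $\beta_i/\beta_j$ are irrational. By Proposition 7 it suffices to show that every $\bar x\in\mathcal E$ is accessible.

Fix an initial state, and let $\mathcal A$ be the closure of the set of states to which (3) can be driven from it. By continuity, $\mathcal A$ is forward invariant under (3) for every control. It is therefore invariant under the limit flows $X_\tau$. By Proposition 9, it is a union of leaves.

Consider the bounded field

$$Y(x)=D(x)[\bar x-C(x)].$$

By (T2), $\bar x-C(x)=C(\bar x)-C(x)$ lies in $\mathcal T^*$. The computation (13) then shows that the flow of $Y$ preserves every leaf, and hence preserves $\mathcal A$. So does the forward flow of $f$.

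The flow of $f+Y$ is a limit of alternating compositions of these two flows, and $\mathcal A$ is closed. Thus $\mathcal A$ is forward invariant under

$$\dot x=f(x)+Y(x)=D(x)(\bar x-x).$$

Under this equation each coordinate moves monotonically towards that of $\bar x$, so the diagonal of $D(x)$ stays bounded away from zero. Every trajectory converges to $\bar x$, which gives $\bar x\in\mathcal A$.

There are finitely many equilibria, so $O$ can be chosen to contain just one of them. The last holding phase uses only a flat fee. □

### 3.3. The social optimum

Define welfare, with tolls counted as transfers, by

$$\mathcal W(\pi)=\sum_i\Big[G^i(\pi)-\frac1{\beta_i}\sum_s\pi^{is}\ln\pi^{is}\Big].$$

The entropy term is the usual surplus from the random component of Logit utilities. *Marginal cost pricing* charges each user of link $e$ the externality $(u-1)(c^e_u-c^e_{u-1})$ at the realized load $u$. The function $\mathcal W$ need not be concave, and all its local maxima are equilibria under these prices. The feedback mechanism can select the best of them.

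**Corollary 11.** *Fix any network, route sets and travel times. For almost every $(\alpha,\beta)$ and every global maximizer $\bar\pi$ of $\mathcal W$ on $\Delta$, there is a mechanism with vanishing anonymous tolls which, added to marginal cost pricing, makes $\pi_n\to\bar\pi$ almost surely from any initial perceptions. Moreover,*

$$\sum_iG^i(\bar\pi)\ge\max_s\sum_iG^i(s)-\sum_i\frac{\ln d_i}{\beta_i}.$$

**Proof.** Marginal cost pricing yields a traffic game $\widehat G$ with link costs $\hat c^e_u=uc^e_u-(u-1)c^e_{u-1}$. Since $\sum_{u\le U}\hat c^e_u=Uc^e_U$, its potential in the sense of Rosenthal (1973) is $\sum_jG^j$. That is, $\sum_jG^j(s)-\widehat G^i(s)$ does not depend on $s^i$.

As a function of $\pi^i$, welfare is therefore $\langle\pi^i,\widehat F^i(\pi)\rangle-\beta_i^{-1}\sum_s\pi^{is}\ln\pi^{is}$ plus a constant. Its unique maximizer is the Logit response. Hence $\bar\pi$ is a Logit equilibrium of $\widehat G$, and Theorem 10 applies to that game.

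For the inequality, compare $\mathcal W(\bar\pi)$ with the value of $\mathcal W$ at a pure profile, and bound the entropy of $\bar\pi^i$ by $\ln d_i$. □

Several questions remain. Exactly identical drivers fall outside our genericity assumptions, and the noise of the process may allow a planner to separate them. It would also be useful to know whether the planner can work from link counts alone, without observing individual routes. Finally, the search over plans is made necessary by the planner's ignorance of the game and is very slow. For an informed planner, it is natural to ask how long the path in Theorem 6 takes to follow, and how large the fee must become on the way.
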